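# Which Concept Classes Can Be Learned with a Quadratic Growth or Polyak-Łojasiewicz Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charles and Papailiopoulos proved stability bounds for nonconvex losses whose empirical risks all satisfy the quadratic growth (QG) or Polyak-Łojasiewicz (PL) condition. We determine which classification problems have such a loss. The cost of a loss is the ratio $L^2/\mu$ that governs those bounds, and we minimize it over all models.

For QG, the least cost at accuracy $\epsilon$ lies between $\Omega(d/\epsilon)$ and $\tilde O(d^2/\epsilon)$, where $d$ is the Littlestone dimension, whatever the size of the class or domain. Thus QG losses capture exactly the classes that can be learned online. For PL, the cost is polynomial exactly when the class is agnostically learnable from statistical queries. Strongly convex losses capture only kernel methods. Consequently PL can be exponentially cheaper than strong convexity, and the cost of PL is not bounded by any function of the cost of QG.

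## 1 Introduction

Many guarantees for nonconvex learning replace strong convexity by a weaker inequality on the training loss. Charles and Papailiopoulos [1] did this for generalization. They assume that the loss is $L$-Lipschitz and that the empirical risk of every training set is PL or QG with parameter $\mu$. They then bound the stability of any convergent algorithm in terms of its optimization error and $L^2/(\mu n)$. The number of parameters plays no role.

As conditions on a single function, PL and QG are much weaker than strong convexity. It is less clear that they cover any new learning problems. The hypothesis concerns all training sets at once, and neither condition is preserved by averaging. The examples in [1] do not settle the matter, because their constants depend on the data matrix and they compute linear functions, up to a monotone link.

We therefore fix the task and let the model vary. *For which concept classes is there any model and loss that satisfies these hypotheses with a moderate value of $L^2/\mu$?*

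**Our contribution.** We consider all losses that dominate the error of a randomized classifier and can match each concept to within $\epsilon$. Each geometric condition turns out to correspond to a classical learning model.

| Condition on every empirical risk | The least $L^2/\mu$ is governed by | Learning model |
|---|---|---|
| quadratic growth | Littlestone dimension | online learning |
| Polyak-Łojasiewicz | statistical dimension | agnostic statistical queries |
| strong convexity | approximate kernel norm | kernel methods |

The main work lies in the constructions for the first two rows. For QG, we show that every class of Littlestone dimension $d$ can be enlarged and penalized so that every distribution has at most $e^{\tilde O(d)}$ near-optimal hypotheses. For PL, we build a loss that satisfies the exact inequality at every parameter and on every data set, with polynomial constants, even for classes where strongly convex losses need exponential constants.

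These are existence results. The models are very large, and we make no claim about computational efficiency.

**Prior work.** Stability bounds under strong convexity go back to Bousquet and Elisseeff [2], and the relations among the three conditions are studied in [3]. Later work sharpened the consequences of these conditions and of stability [4, 5, 6, 7]. It takes the conditions as given. We know of no earlier characterization of the classes for which PL or QG can be arranged.

Limits of linear and convex representations are studied in [8, 9, 10]. Srebro, Sridharan and Tewari [11] obtain uniformly convex regularizers from online learnability, but in a norm adapted to the problem. Our norm is Euclidean, and there convexity is provably insufficient.

Littlestone classes have globally stable learners [12]. Our construction adapts the irreducible classes of Ghazi et al. [13], which were refined by Lyu [14], and uses a certificate argument in the style of [15]. The new feature is a single penalized objective, linear in the data distribution, that always has few near-minimizers.

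Convex optimization can be carried out with statistical queries [16, 17]. Abbe et al. [18] show that gradient descent from a prescribed initialization can simulate any statistical query algorithm, which constrains the loss only along the trajectory. Patel [19] and Barzilai [20] recently separated distribution-free statistical query learning and gradient learning from fixed features. Those results concern algorithms, whereas PL constrains the whole landscape. Our statistical dimension is a variant of Feldman's [21], and its use with multiplicative weights follows [21, 22].

## 2 Preliminaries

Let $X$ be finite, $Z=X\times\{\pm1\}$, and $\mathcal H\subseteq\{\pm1\}^X$ with $|\mathcal H|\ge2$. Throughout, $0<\epsilon\le1/16$, the norm $\|\cdot\|$ is Euclidean, and $C$ denotes absolute constants.

For a function $q$ and a signed measure $P$ on $Z$, put $\langle q,P\rangle=\sum_zq(z)P(z)$. A classifier $g$ has loss $e_g(x,y)=\mathbf 1[g(x)\ne y]$ and error $\mathrm{err}_P(g)=\langle e_g,P\rangle$. A loss $\ell$ has risk $f_P(w)=\langle\ell(w;\cdot),P\rangle$. We identify a data set $S$ with its empirical distribution.

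Let $f:\mathbb R^D\to\mathbb R$ attain its minimum $f^*$. With parameter $\mu$, it is

- *QG* if $f(w)-f^*\ge\frac\mu2\,\mathrm{dist}(w,\arg\min f)^2$ for all $w$;
- *PL* if it is $C^1$ and $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$;
- *strongly convex (SC)* if it is $C^1$ and $f-\frac\mu2\|\cdot\|^2$ is convex.

SC implies PL, and PL implies QG [3].

**Definition 2.1 (Surrogate).** A continuous loss $\ell:\mathbb R^D\times Z\to[0,\infty)$ is an *$\epsilon$-surrogate* for $\mathcal H$ if

- **(S1)** $\ell(w;x,1)+\ell(w;x,-1)\ge1$ for all $w$ and $x$;
- **(S2)** for every $h\in\mathcal H$ there is a $w_h$ with $\ell(w_h;z)\le e_h(z)+\epsilon$ for all $z$.

Condition (S1) says exactly that $\ell(w;\cdot)$ dominates the error probability of a randomized classifier. One such classifier predicts $+1$ with probability $\min\{1,\ell(w;x,-1)\}$.

**Definition 2.2 (Cost).** $K_{\rm QG}(\mathcal H,\epsilon)$ is the infimum of $L^2/\mu$ over all $\epsilon$-surrogates, in any dimension, with the following two properties. For every data set $S$ of every size, $f_S$ is QG with parameter $\mu$. Each $\ell(\cdot;z)$ is $L$-Lipschitz on a closed ball that contains all minimizers of all $f_S$. The costs $K_{\rm PL}$ and $K_{\rm SC}$ are defined in the same way.

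Every loss we construct has unique empirical minimizers, so Assumption 1 of [1] holds. In that case the minimizers $w,w'$ for neighboring data sets of size $n$ satisfy $\frac\mu2\|w-w'\|^2\le\frac{2L}n\|w-w'\|$. Empirical risk minimization is then uniformly stable, and by [2] its expected error is at most $\min_h\mathrm{err}_P(h)+\epsilon+4L^2/(\mu n)$.

We compare the costs with three complexity measures.

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with internal nodes labeled by points of $X$, in which every root-to-leaf sequence of labels is realized by a concept. It equals the optimal online mistake bound [23]. We set $\mathrm{Ldim}(\emptyset)=-1$.

The *kernel norm* $B_\alpha(\mathcal H)$ is the least $B$ for which there are vectors with $\|\phi(x)\|\le1$, $\|v_h\|\le B$ and $|\langle v_h,\phi(x)\rangle-h(x)|\le\alpha$ for all $h$ and $x$.

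For the third measure, write $\|P-P_0\|_{\mathcal H}=\max_{h\in\mathcal H}|\mathrm{err}_P(h)-\mathrm{err}_{P_0}(h)|$.

**Definition 2.3 (Statistical dimension).** $\mathrm{sd}_\alpha(\mathcal H)$ is the least $s\ge1$ with the following property. For every distribution $P_0$ there is a random $q:Z\to[-1,1]$ such that $\mathbb E\langle q,P-P_0\rangle^2\ge1/s$ for every distribution $P$ with $\|P-P_0\|_{\mathcal H}>\alpha$.

A *statistical query (SQ) algorithm* adaptively submits functions $q:Z\to[-1,1]$ and receives $\langle q,P\rangle$ up to a tolerance $\tau$. It *agnostically $\alpha$-learns* $\mathcal H$ if, for every $P$ and every valid oracle, its output has error at most $\min_h\mathrm{err}_P(h)+\alpha$ with probability at least $2/3$. Running time is unrestricted. The next lemma is essentially from [21, 22], and we prove this version in Appendix A.4.

**Lemma 2.4.** *If $m$ queries of tolerance $\tau\le\alpha$ suffice to agnostically $\alpha$-learn $\mathcal H$, then $\mathrm{sd}_{4\alpha}(\mathcal H)\le(m+1)/\tau^2$. Conversely, if $s=\mathrm{sd}_\alpha(\mathcal H)$, then $\mathrm{poly}(s,\log|Z|)$ queries of tolerance $\Omega(s^{-1/2})$ suffice to agnostically $2\alpha$-learn $\mathcal H$.*

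## 3 The Classes Captured by Each Condition

### 3.1 Quadratic Growth and Online Learning

**Theorem 3.1.** *Let $d=\mathrm{Ldim}(\mathcal H)$. Then*
$$\frac{d}{256\,\epsilon}\;\le\;K_{\rm QG}(\mathcal H,\epsilon)\;\le\;\frac C\epsilon\,\min\Big\{d^2\log\frac d\epsilon,\ \log|\mathcal H|\Big\}.$$

The lower bound, proved in Appendix A.3, holds because QG gives follow-the-leader small regret.

For the upper bound, the difficulty is that arbitrarily many concepts may be nearly tied on a data set. Entropic smoothing of these ties costs $\log|\mathcal H|$. We first remove most of the ties, by adding hypotheses that summarize large subclasses and giving them a small bonus.

**Lemma 3.2 (Few near-minimizers).** *Let $0<\delta\le1/4$. There is a set $A\subseteq\{\pm1\}^X\times\{0,\dots,d\}$ containing $\mathcal H\times\{0\}$ with the following property. Give $a=(g,r)\in A$ the penalized loss*
$$c_a=e_g+3\delta(d-r).$$
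*Then for every distribution $P$, at most $(d/\delta)^{Cd}$ elements $a\in A$ satisfy $\langle c_a,P\rangle<\min_{b\in A}\langle c_b,P\rangle+\delta$. Moreover, on any $d+1$ points, each $g$ occurring in $A$ agrees with some concept.*

**Lemma 3.3.** *Let $c_a:Z\to[0,2]$ be indexed by a finite set $A$, and let $0<\delta\le1$ and $M\ge3$. Suppose that for every $P$, at most $M$ indices satisfy $\langle c_a,P\rangle<\min_b\langle c_b,P\rangle+\delta$. Then there is a continuous loss $\ell$ on $\mathbb R^A$ such that:*

1. *every $f_P$ is QG with parameter $\delta/(2\log M)$ and has a unique minimizer, which lies in the unit ball;*
2. *each $\ell(\cdot;z)$ is $28$-Lipschitz on the unit ball;*
3. *each $\ell(w;\cdot)$ dominates a convex combination of the $c_a$, and the basis vector $\mathbf 1_a$ satisfies $\ell(\mathbf 1_a;\cdot)\le c_a+\delta$.*

The proofs are in Appendices A.1 and A.2.

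*Proof of the upper bound in Theorem 3.1.* Apply both lemmas with $\delta=\epsilon/(4d)$. Property 3 gives nonnegativity and (S1). It also gives (S2), since $c_{(h,0)}+\delta\le e_h+\epsilon$. The cost is $O(\delta^{-1}\log M)=O(\epsilon^{-1}d^2\log(d/\epsilon))$.

For the second bound, apply Lemma 3.3 directly with $A=\mathcal H$, $c_h=e_h$, $\delta=\epsilon$ and $M=\max\{3,|\mathcal H|\}$. ∎

**Remark 3.1.** Lemma 3.2 also yields a private learner, through a truncated exponential mechanism as in [24]. Take $\delta=\epsilon/(4d)$ and $\varepsilon_0\le1$. Among the at most $M$ near-minimizers for $S$, sample $a$ with probability proportional to $\exp(-\varepsilon_0n\langle c_a,S\rangle/2)$.

For two neighboring data sets, the exponential mechanisms on the union of their lists are $\varepsilon_0$-indistinguishable. Each is within $2Me^{-\varepsilon_0n\delta/2}$ of its truncation in total variation. So the learner is $(\varepsilon_0,\beta)$-differentially private once $n\ge2\log(8M/\beta)/(\varepsilon_0\delta)$. Its excess training error is at most $\epsilon$, and its outputs lie in a class of VC dimension at most $d$. The sample complexity therefore depends on $d$ as $\tilde O(d^2)$, compared with $\tilde O(d^6)$ in [13] and $\tilde O(d^5)$ in [14].

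### 3.2 The PL Condition and Statistical Queries

**Theorem 3.4.** *Let $\alpha=\epsilon/(8\log|\mathcal H|)$. Then*
$$\epsilon\sqrt{\mathrm{sd}_{6\epsilon}(\mathcal H)}-2\;\le\;K_{\rm PL}(\mathcal H,\epsilon)\;\le\;C\,\mathrm{sd}_\alpha(\mathcal H)^6\log^8|Z|.$$

Combining this with Lemma 2.4 gives the following.

**Corollary 3.5.** *Let $\mathcal H_b$ be classes on $\{0,1\}^b$ with $\log|\mathcal H_b|\le\mathrm{poly}(b)$. Then $K_{\rm PL}(\mathcal H_b,\epsilon)\le\mathrm{poly}(b,1/\epsilon)$ if and only if $\mathcal H_b$ can be agnostically $\epsilon$-learned with $\mathrm{poly}(b,1/\epsilon)$ queries of tolerance $1/\mathrm{poly}(b,1/\epsilon)$.*

The construction, given in Appendix A.6, has three parts. The first is an entropy-regularized risk over mixtures of concepts. In square-root coordinates its gradient is tiny whenever the good concepts have tiny weight. The second is an auxiliary block that searches for an approximation of the data distribution, and amplifies the gradient along the concepts which that approximation favors.

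The auxiliary block has a very poor PL constant of its own, so it must receive exponentially small weight. The third part is a chain of copies of the first, with doubling weights. It carries the auxiliary information up to unit weight at only polynomial cost.

### 3.3 Strong Convexity and Kernels

**Theorem 3.6.** *We have*
$$\frac{B_{2\epsilon}(\mathcal H)^2-8}{64\,\epsilon}\;\le\;K_{\rm SC}(\mathcal H,\epsilon)\;\le\;\frac{2B_\epsilon(\mathcal H)^2}{\epsilon}.$$

The upper bound is the usual regularized hinge loss. The lower bound says that no other strongly convex loss does substantially better. Both are proved in Appendix A.7.

## 4 Separating the Three Conditions

Theorem 3.1 already shows that QG is a real restriction. Thresholds on $N$ points have VC dimension one, but their QG cost is $\Theta(\epsilon^{-1}\log N)$. We now separate the conditions from each other. The first example is a class used by Feldman [21].

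**Theorem 4.1.** *Let $\mathcal H$ consist of the $\pm1$ indicators of lines in $\mathbb F_p^2$. Then $K_{\rm QG}(\mathcal H,\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)$, while $K_{\rm PL}(\mathcal H,\epsilon)\ge\epsilon\sqrt p-2$.*

*Proof.* Two positive examples determine a line, so $\mathrm{Ldim}(\mathcal H)\le2$ and Theorem 3.1 gives the first claim.

Let $P_0$ be uniform on the plane and $P_\lambda$ uniform on the line $\lambda$, with all labels $+1$. Then $\|P_\lambda-P_0\|_{\mathcal H}\ge1-1/p>6\epsilon$. The $p$ points of a random nonvertical line, indexed by their first coordinate, are pairwise independent. Hence $\mathbb E_\lambda\langle q,P_\lambda-P_0\rangle^2\le1/p$ for every query $q$. This gives $\mathrm{sd}_{6\epsilon}\ge p$, and Theorem 3.4 applies. ∎

**Theorem 4.2.** *Let $X=[m]\times[m^2]$, and let $\mathcal H$ consist of the half-planes $\{x:ax_1+x_2\ge b\}$ with $(a,b)\in[m]\times[m^2]$. For large $m$,*
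$$K_{\rm PL}(\mathcal H,\epsilon)\le\Big(\frac{\log m}\epsilon\Big)^{C},\qquad K_{\rm SC}(\mathcal H,\epsilon)\ge\frac{m}{C\epsilon\log^3m}.$$

*Proof.* Ahmed et al. [25] give a distribution $\pi$ on $\mathcal H\times X$ such that
$$\Big|\sum_{h\in\mathcal H',\,x\in X'}\pi(h,x)h(x)\Big|\le Cm^{-1/2}\log^{3/2}m\qquad\text{for all }\mathcal H'\subseteq\mathcal H,\ X'\subseteq X.$$
Apply Grothendieck's inequality, as in [9], to vectors attaining $B_{2\epsilon}$. This gives
$$\tfrac12\le\sum_{h,x}\pi(h,x)h(x)\langle v_h,\phi(x)\rangle\le CB_{2\epsilon}\,m^{-1/2}\log^{3/2}m.$$
The bound on $K_{\rm SC}$ follows from Theorem 3.6.

For $K_{\rm PL}$, fix $P_0$ and $\alpha$. Each $x$ defines a line in the $(a,b)$-plane, which we weight by the probability of $x$ under $P_0$. The weighted cutting lemma [26] partitions this plane into $O(\alpha^{-2})$ relatively open convex cells, each crossed by lines of total weight at most $\alpha/4$. Here a line crosses a cell if it meets the cell without containing it.

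Concepts in one cell agree outside the set $Y$ of points whose lines cross that cell. For each cell containing a concept, take two queries: $e_h$ for one such concept, and $\mathbf 1[x\in Y]$. If every query has $|\langle q,P-P_0\rangle|\le\alpha/4$, then
$$\|P-P_0\|_{\mathcal H}\le\alpha/4+\max_Y\big(P(Y)+P_0(Y)\big)\le\alpha.$$
A uniformly random one of these queries therefore shows that $\mathrm{sd}_\alpha=O(\alpha^{-4})$. Now apply Theorem 3.4. ∎

## 5 Conclusion

Passing from strong convexity to PL, and from PL to QG, each enlarges the set of problems that stability arguments can handle. The first step leads from kernels to statistical queries, and the second to online learning. Three questions remain.

**The exact cost of quadratic growth:** Theorem 3.1 leaves a gap of about a factor $d$ when $\log|\mathcal H|$ is large. Is $\tilde O(d/\epsilon)$ always attainable?

**Smooth losses:** Our QG loss is not differentiable, and we have no polynomial bound on the smoothness of our PL loss. The black-box stability bounds of [1] do not involve a smoothness constant, but iteration counts for gradient descent do. Does Corollary 3.5 survive if smoothness is included in the cost?

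**Noiseless labels:** Condition (S2) asks the surrogate to match a concept on both labels. Which classes have cheap PL surrogates if only the correct label must be matched?

## A Omitted Proofs

Powers, products, absolute values and inequalities of vectors are taken coordinatewise.

### A.1 Proof of Lemma 3.2

For a class $\mathcal G$, a function $g\in\{\pm1\}^X$ and a set $T\subseteq X$, let $\mathcal G[g,T]$ consist of the members of $\mathcal G$ that agree with $g$ on $T$. Say that $g$ is *$(k,r)$-supported by $\mathcal G$* if $\mathrm{Ldim}(\mathcal G[g,T])\ge r$ whenever $|T|\le k$. We use the following basic fact: if both labels at some point leave subclasses of dimension at least $r\ge0$, then the class has dimension at least $r+1$.

**Claim.** *Let $k\ge1$ and $r,j\ge0$. Suppose that $\mathrm{Ldim}(\mathcal G)\le r+j$ and that no function is $(k,r+1)$-supported by $\mathcal G$. Then at most $(k+1)^j$ functions are $(k+j,r)$-supported by $\mathcal G$.*

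*Proof.* By the basic fact, a class of dimension at most $r$ has at most one $(1,r)$-supported function. This proves the case $j=0$.

Let $j\ge1$. For each $x$, the basic fact gives a label $g_0(x)$ such that $\mathcal G_x=\{h\in\mathcal G:h(x)\ne g_0(x)\}$ has dimension at most $r+j-1$. Since $g_0$ is not $(k,r+1)$-supported, some $T$ with $|T|\le k$ has $\mathrm{Ldim}(\mathcal G[g_0,T])\le r$.

Let $g$ be $(k+j,r)$-supported by $\mathcal G$. If $g=g_0$ on $T$, then $g$ is $(1,r)$-supported by $\mathcal G[g_0,T]$, and there is at most one such $g$. Otherwise $g(x)\ne g_0(x)$ for some $x\in T$, and $g$ is $(k+j-1,r)$-supported by $\mathcal G_x$. No function is $(k,r+1)$-supported by the subclass $\mathcal G_x$, so induction applies. The total is at most $1+k(k+1)^{j-1}\le(k+1)^j$. ∎

For any $g$, the sets $\{x:h(x)\ne g(x)\}$ with $h\in\mathcal H$ form a family of VC dimension at most $d$. The $\epsilon$-net theorem [27] therefore gives an integer $m$, with $d+1\le m\le(d/\delta)^C$, that has the following property. For every $g$ and $P$ there is a set $T_g$ of at most $m$ points such that
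$$h\in\mathcal H[g,T_g]\quad\Longrightarrow\quad P\big(h(x)\ne g(x)\big)\le\delta.\tag{1}$$
Put $k_r=2m(d+2-r)$ for $0\le r\le d+1$, and define
$$A=\{(g,r):0\le r\le d,\ g\text{ is }(k_r,r)\text{-supported by }\mathcal H\}.$$
This set contains $\mathcal H\times\{0\}$. The last assertion of the lemma holds because $k_r\ge d+1$.

Fix $P$ and $r$, and let $v=\min_a\langle c_a,P\rangle$. Consider the pairs $(g,r)\in A$ whose penalized error is below $v+\delta$. If there are any, let $t$ be the largest value of $\mathrm{err}_P(g)$ among them, so that $t+3\delta(d-r)<v+\delta$. Set
$$\mathcal G=\{h\in\mathcal H:\mathrm{err}_P(h)\le t+\delta\}.$$
For each such $g$, (1) gives $\mathcal H[g,T_g]\subseteq\mathcal G$. Hence $g$ is $(k_r-m,r)$-supported by $\mathcal G$, and $k_r-m\ge k_{r+1}+d$.

Suppose some $g'$ were $(k_{r+1},r+1)$-supported by $\mathcal G$. Then $r+1\le d$ and $(g',r+1)\in A$. Also $\mathcal G[g',T_{g'}]$ is nonempty, so (1) gives $\mathrm{err}_P(g')\le t+2\delta$. The penalized error of $(g',r+1)$ would be at most
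$$t+2\delta+3\delta(d-r-1)<v,$$
which is impossible.

The Claim, with $j=d$, now bounds the number of these pairs by $(k_{r+1}+1)^d$. Summing over $r$ gives at most $(d+1)k_0^d\le(d/\delta)^{Cd}$. ∎

### A.2 Proof of Lemma 3.3

We use Tsallis regularization, which is known to produce sparse solutions [28]. Let $p=1+1/\log M\in(1,2)$. For a probability vector $\theta$ on $A$, define
$$\Lambda(\theta;z)=\sum_a\theta_ac_a(z)+\frac\delta p\sum_a\theta_a^p,$$
and let $\theta^*$ minimize its $P$-average $\Lambda_P$.

The partial derivative $\langle c_a,P\rangle+\delta(\theta_a^*)^{p-1}$ takes its smallest value at every $a$ in the support of $\theta^*$. That value is at most $\min_b\langle c_b,P\rangle+\delta$. So every $a$ in the support satisfies the strict inequality in the hypothesis, and $\theta^*$ has at most $M$ nonzero entries.

For $t,u\ge0$ we have
$$t^p-u^p-pu^{p-1}(t-u)\ge(p-1)(t^{p/2}-u^{p/2})^2.$$
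The case $u=0$ is immediate. By homogeneity the rest reduces to $(2-p)t^p+2(p-1)t^{p/2}\ge pt$, which is the weighted AM-GM inequality. Together with first-order optimality this yields
$$\Lambda_P(\theta)-\Lambda_P(\theta^*)\ge\mu\|\theta^{p/2}-(\theta^*)^{p/2}\|^2,\qquad\mu=\frac\delta{2\log M}.\tag{2}$$

Let $W$ be the set of vectors $\theta^{p/2}$, where $\theta$ is a probability vector with at most $M$ nonzero entries. It is a compact subset of the unit ball. Define $\ell_0(\theta^{p/2};z)=\Lambda(\theta;z)$ on $W$.

Such a $\theta$ satisfies $\sum_a\theta_a^{2-p}\le M^{p-1}=e$. For $w=\theta^{p/2}$ and $w'=\theta'^{\,p/2}$ in $W$, the mean value theorem and Cauchy-Schwarz give
$$\|\theta-\theta'\|_1\le2\Big(\sum_a\max\{\theta_a,\theta_a'\}^{2-p}\Big)^{1/2}\|w-w'\|\le5\|w-w'\|.$$
The regularizer equals $\frac\delta p\|w\|^2$. Hence $\ell_0(\cdot;z)$ is $12$-Lipschitz on $W$. Extend it by
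$$\ell(w;z)=\min_{u\in W}\big\{\ell_0(u;z)+12\|w-u\|\big\}+12\,\mathrm{dist}(w,W)+\mu\,\mathrm{dist}(w,W)^2.$$
This agrees with $\ell_0$ on $W$ and is $28$-Lipschitz on the unit ball.

If $u$ is a point of $W$ nearest to $w$, then $\ell(w;z)\ge\ell_0(u;z)+\mu\|w-u\|^2$ for every $z$. This gives property 3. With $w^*=(\theta^*)^{p/2}\in W$, inequality (2) then gives
$$f_P(w)-f_P(w^*)\ge\mu\|u-w^*\|^2+\mu\|w-u\|^2\ge\frac\mu2\|w-w^*\|^2.\qquad∎$$

### A.3 Proof of the Lower Bound in Theorem 3.1

Take a QG surrogate and let $K=L^2/\mu$. For a sequence $z_1,z_2,\dots$, put $F_t=\sum_{i\le t}\ell(\cdot;z_i)$. Let $w_t$ be a minimizer of $F_{t-1}$, chosen as a function of $z_1,\dots,z_{t-1}$. If $u$ is a minimizer of $F_t$ nearest to $w_t$, then
$$\frac{t\mu}2\|w_t-u\|^2\le F_t(w_t)-F_t(u)\le\ell(w_t;z_t)-\ell(u;z_t)\le L\|w_t-u\|.$$
Thus $\|w_t-u\|\le2L/(t\mu)$, and
$$F_t^*\ge F_{t-1}^*+\ell(w_t;z_t)-2K/t.\tag{3}$$

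We now use the adversary of [29]. Let $j=\lfloor1/(16\epsilon)\rfloor$, $k=2j^2$ and $n=dk$. The first $n$ examples repeat one point, with each label used $n/2$ times, so $F_n^*\ge n/2$ by (S1). The next $n$ examples descend a Littlestone tree of depth $d$. At each node we present its point $k$ times with independent uniform labels, and then follow a majority label. By (S1) and (3),
$$\mathbb EF_{2n}^*\ge n-2K.$$

Some concept agrees with all $d$ majority labels. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}=j$, by Khintchine's inequality. So (S2) gives
$$\mathbb EF_{2n}^*\le n-dj/2+2n\epsilon.$$
Therefore $2K\ge dj/2-4dj^2\epsilon\ge dj/4\ge d/(128\epsilon)$. ∎

### A.4 Proof of Lemma 2.4

We record two facts that are also used later.

**Flipping labels.** Write $\bar P$ for $P$ with its labels flipped. Given $P_0$ and $P$, set
$$R=\tfrac12(P_0+\bar P_0),\qquad Q=\tfrac12(P+\bar P_0),\qquad\text{so that}\quad Q-R=\tfrac12(P-P_0).$$
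Every classifier has error $1/2$ under $R$. Hence
$$\mathrm{err}_P(h)<\mathrm{err}_{P_0}(h)-\alpha\quad\Longrightarrow\quad\mathrm{err}_Q(h)<\tfrac12-\tfrac\alpha2.\tag{4}$$
A deviation of the opposite sign takes this form for the pair $(\bar P_0,\bar P)$. To bound $\mathrm{sd}_\alpha$, it therefore suffices to treat the case (4) and then mix the two resulting query distributions. This loses a factor of $2$.

**Multiplicative updates.** Let $s=\mathrm{sd}_\alpha(\mathcal H)$ and $\tau_0=(2s)^{-1/2}$. Definition 2.3 involves $q$ only through $\mathbb Eqq^\top$. By Carathéodory's theorem and a random sign, we may take $q$ to be symmetric with at most $2|Z|^2$ values. Since $|\langle q,P-P_0\rangle|\le2$,
$$\|P-P_0\|_{\mathcal H}>\alpha\quad\Longrightarrow\quad\Pr\big[\langle q,P-P_0\rangle\ge\tau_0\big]\ge\frac1{16s}.\tag{5}$$
The *update of $P_0$ by $q$* is the distribution $P_1\propto P_0e^{\tau_0q}$. For $P_0$ of full support, $|\log(P_1/P_0)|\le2\tau_0$, and Hoeffding's lemma gives
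$$\langle\log(P_1/P_0),P\rangle\ge\tau_0\langle q,P-P_0\rangle-\tau_0^2/2.\tag{6}$$

*First assertion.* Run the learner with exact answers from $R$. Let $q$ be uniform among its $m$ queries and the function $e_{\hat h}$, where $\hat h$ is its output.

Suppose (4) holds with $4\alpha$ in place of $\alpha$. One valid oracle for $Q$ returns the value under $R$ whenever the tolerance permits. A successful output has $\mathrm{err}_Q(\hat h)<1/2-\alpha$. So with probability at least $2/3$, one of the $m+1$ functions has $|\langle q,Q-R\rangle|>\tau$. This gives $\mathbb E\langle q,P-P_0\rangle^2\ge8\tau^2/(3(m+1))$, which suffices.

*Second assertion.* Start with the uniform distribution as the estimate $P_0$, and let $T=\lceil8s\log|Z|\rceil+1$. In each round, draw $\lceil16s\log(3T)\rceil$ queries for the current $P_0$ and ask them with tolerance $\tau_0/8$. If some answer is at least $\langle q,P_0\rangle+7\tau_0/8$, update by that query. Otherwise output the best concept for $P_0$.

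By (6), each update raises $\langle\log(|Z|P_0),P\rangle$ by at least $\tau_0^2/4$. This quantity starts at $0$ and is at most $\log|Z|$, so there are at most $T$ rounds. By (5), the final estimate satisfies $\|P-P_0\|_{\mathcal H}\le\alpha$ with probability at least $2/3$. ∎

### A.5 Proof of the Lower Bound in Theorem 3.4

Take a PL surrogate with $K=L^2/\mu$. Fix $P_0$ and define $R$ as above. Approximating $R$ by data sets and taking a limit point of their minimizers gives a point $w$ in the Lipschitz ball with $\nabla f_R(w)=0$.

Put $g_z=\nabla\ell(w;z)$, so that $\|g_z\|\le L$. The PL inequality for the data set $\{z\}$, together with (S2), gives $0\le\ell(w;z)\le K+2$.

Suppose (4) holds with $\alpha=6\epsilon$, and let $\sigma=P-P_0$. The inequality $\|\nabla f_Q(w)\|^2\ge2\mu(f_Q(w)-f_Q(w_h))$ follows by approximating $Q$ by data sets. We also have $f_R(w)\ge1/2$ and $f_Q(w_h)<1/2-2\epsilon$. Therefore
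$$2\epsilon<\frac12|\langle\ell(w;\cdot),\sigma\rangle|+\frac1{8\mu}\Big\|\sum_z\sigma(z)g_z\Big\|^2.$$
If the first term exceeds $\epsilon$, then the query $q=\ell(w;\cdot)/(K+2)$ has $\langle q,\sigma\rangle^2\ge4\epsilon^2/(K+2)^2$.

Otherwise the second term exceeds $\epsilon$. Take $q(z)=L^{-1}\|g_z\|\,\mathrm{sign}\langle\xi,g_z\rangle$, with $\xi$ a standard Gaussian vector. Then $\mathbb E[q(z)\xi]=\sqrt{2/\pi}\,g_z/L$, and Bessel's inequality gives
$$\mathbb E\langle q,\sigma\rangle^2\ge\frac2{\pi L^2}\Big\|\sum_z\sigma(z)g_z\Big\|^2\ge\frac{16\epsilon}{\pi K}\ge\frac{4\epsilon^2}{(K+2)^2}.$$
Neither query depends on $P$. Mixing over the two queries and the two signs gives $\mathrm{sd}_{6\epsilon}\le(K+2)^2/\epsilon^2$. ∎

### A.6 Proof of the Upper Bound in Theorem 3.4

Put $\eta=1/\alpha=8\log|\mathcal H|/\epsilon$ and $s=\mathrm{sd}_\alpha(\mathcal H)$. Flipping the label of a mass just above $\alpha$ at one point shows that $s\ge\eta^2/4\ge\eta$. For a positive vector $\theta$, write $\|g\|_\theta^2=\sum_a\theta_ag_a^2$. A subscript $P$ on a loss denotes its $P$-average.

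#### Step 1: A change of variables

Squaring the coordinates turns Euclidean gradients into entropic ones [30]. The following variant lets a coordinate borrow sensitivity from other coordinates.

**Lemma A.1.** *Let $N$ be a nonnegative square matrix with column sums at most $1/4$, and let $\sigma$ be a positive vector. Define*
$$\theta(w)=(I-N)^{-1}(w^2+\sigma),\qquad\nu(w)=w\sqrt{\theta(w)}.$$
*Then $\nu$ is a diffeomorphism of the whole space, and $w^2\le|\nu|\le\theta$. Its Jacobian is $\mathrm{diag}(\sqrt\theta)\,U$, where $\|U\|\le3$ and $\langle U\xi,\xi\rangle\ge\|\xi\|^2$ for all $\xi$. Any coordinate subspace invariant under $N$ is invariant under $U$ and $U^{-1}$.*

*Proof.* The Neumann series shows that $\theta>0$, and $\theta=w^2+\sigma+N\theta$. This gives $w^2\le|\nu|\le\theta$.

Put $\rho=\sqrt\theta$, $E=\mathrm{diag}(w/\rho)$ and $V_{ab}=N_{ab}\rho_b/\rho_a$. Differentiation gives $\dot\rho=E\dot w+V\dot\rho$ and $\dot\nu=\rho\,(\dot w+E\dot\rho)$. By Cauchy-Schwarz, $(V\xi)_a^2\le\sum_bN_{ab}\xi_b^2$, so $\|V\|\le1/2$. Hence
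$$U=I+E(I-V)^{-1}E.$$
Here $\|E\|\le1$, and $(I-V)^{-1}$ has norm at most $2$ and a nonnegative quadratic form. This gives the two bounds on $U$. Invariance holds because $V$ has the same zero pattern as $N$. Finally, $\nu$ is proper and has an invertible Jacobian everywhere, so it is a diffeomorphism by Hadamard's theorem. ∎

#### Step 2: A convex loss on mixtures of concepts

Let $\zeta=e^{-2\eta}$. Let $\psi$ be the $C^2$ function on $\mathbb R$ that has $\psi''(t)=1/\max\{|t|,\zeta\}$ and equals $t\log t-t$ for $t\ge\zeta$. Let
$$\Gamma(t)=\max_{|\lambda|\le1}\{\lambda(t-1)-\lambda^2/(2\eta)\},$$
which is a $C^1$ Huber function. For $u\in\mathbb R^{\mathcal H}$, define the strictly convex loss
$$F(u;z)=\sum_hu_he_h(z)+\frac1\eta\sum_h\psi(u_h)+\Gamma\Big(\sum_hu_h\Big)+\frac\epsilon2.$$
Let $\pi_P$ be the probability vector proportional to $e^{-\eta\,\mathrm{err}_P(h)}$, and write $\Delta(u)=F_P(u)-\min F_P$.

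**Lemma A.2.**

1. *$F_P\ge\min_h\mathrm{err}_P(h)$ everywhere. Also $F(\mathbf 1_h;z)\le e_h(z)+\epsilon/2$ and $F(0;z)\le2$.*
2. *The minimizer $u_P$ of $F_P$ is positive, with $\|u_P\|_1\le2$. If $\|P-P'\|_{\mathcal H}\le\alpha$, then $u_P\le15\pi_{P'}$.*
3. *If $|u|,|u'|\le b\theta$, then $\sqrt{\Delta(u)}\le\sqrt{\Delta(u')}+4\sqrt{b\eta}\,\|\nabla F_P(u)\|_\theta$.*
4. *If $\|u\|_\infty\le e^\eta$, then $\|\nabla F(u;z)\|_\infty\le8$. If $\|u\|_1\ge16$, then $\langle\nabla F(u;z),u\rangle\ge1$.*

*Proof.* Let $\lambda_P=-\eta^{-1}\log\sum_he^{-\eta\,\mathrm{err}_P(h)}\in[-1,1]$. For $t\in[1/2,2]$, all entries of $t\pi_P$ are at least $\zeta$. At this point every partial derivative of $F_P$ equals $\lambda_P+\eta^{-1}\log t+\Gamma'(t)$. This is negative at $t=1/2$ and positive at $t=2$, so $u_P=t\pi_P$ for some $t$ in between. Part 2 follows, because $\pi_P\le e^2\pi_{P'}$ under its hypothesis.

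Taking $\lambda=-\lambda_P$ in the definition of $\Gamma$ gives
$$F_P(u_P)=t\lambda_P+\frac{t\log t-t}\eta+\Gamma(t)+\frac\epsilon2\ge\lambda_P-\frac3{2\eta}+\frac\epsilon2\ge\min_h\mathrm{err}_P(h).$$
The rest of part 1 follows from $\psi(0)<0$, $\psi(1)<0$, $\Gamma(1)=0$ and $\Gamma(0)\le1$.

For part 3, write $\hat t=\mathrm{sign}(t)\sqrt{|t|}$. Checking equal and opposite signs shows that, with $0/0=0$,
$$\tfrac12(\hat t-\hat t')^2\le\frac{(t-t')^2}{|t|+|t'|}\le2(\hat t-\hat t')^2.$$
Between $u_h$ and $u_{P,h}$ we have $\psi''\ge1/(|u_h|+u_{P,h})$. Hence $\Delta(u)\ge\|\hat u-\hat u_P\|^2/(4\eta)$. By convexity and Cauchy-Schwarz,
$$\Delta(u)-\Delta(u')\le2\sqrt b\,\|\nabla F_P(u)\|_\theta\,\|\hat u-\hat u'\|\le4\sqrt{b\eta}\,\|\nabla F_P(u)\|_\theta\big(\sqrt{\Delta(u)}+\sqrt{\Delta(u')}\big).$$
This implies part 3.

The first claim of part 4 holds because $|\psi'|\le5\eta+2$ on $[-e^\eta,e^\eta]$. For the second, the tangent lines of $\psi$ give $\psi(t)\ge\eta\beta t-e^{\eta\beta}$ for all $\beta\ge-2$. Use $\beta=-1/4$ on nonnegative entries, $\beta=-2$ on negative entries, and $\lambda=1/2$ in $\Gamma$. The result is $F(u;z)\ge\|u\|_1/4-1$. Convexity then gives $\langle\nabla F(u;z),u\rangle\ge F(u;z)-F(0;z)\ge1$. ∎

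#### Step 3: A convex loss that locates the data distribution

Take $\tau_0$ and $T$ from Appendix A.4, and build a tree $A$ of depth $T$ whose nodes carry distributions $P_a$. The root $o$ carries the uniform distribution. The children of $a$ are the updates of $P_a$ by the at most $2|Z|^2$ queries associated with $P_a$. Thus $\log|A|=O(s\log^2|Z|)$.

Let $\omega(a,\cdot)$ be the law of the random child of $a$. If $a$ is a leaf, let it be the point mass at $o$. Define
$$c_a(z)=\frac32+\frac{\log(|Z|P_a(z))-\tau_0^2\,\mathrm{depth}(a)/4}{6\tau_0T}\in[1,2],\qquad\kappa=\frac{\tau_0}{24T}.$$
Given $P$, write $\bar c_a=\langle c_a,P\rangle$, and call $a$ *accurate* if $\|P-P_a\|_{\mathcal H}\le\alpha$. Every inaccurate node satisfies
$$\Pr_{b\sim\omega(a,\cdot)}[\bar c_b\ge\bar c_a+\kappa]\ge\frac1{16s}.\tag{7}$$
For internal nodes this follows from (5) and (6). For leaves it follows from $\tau_0^2T/4\ge\log|Z|+\tau_0^2/4$.

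Let $p=1+\kappa/(8\log(4|A|))$. For $v\in\mathbb R^A$, define
$$G(v;z)=\tfrac12\|v\|_p^2-\sum_av_ac_a(z)+5.$$
This loss is $C^1$. It is $(p-1)$-strongly convex in $\|\cdot\|_p$ by [31], and hence also in $\|\cdot\|$. Since $\|v\|_p\le\|v\|_1\le1.01\|v\|_p$, we have
$$G\ge\tfrac12,\qquad\|\nabla G(v;z)\|_\infty\le\|v\|_1+2,\qquad\langle\nabla G(v;z),v\rangle\ge\|v\|_p(\|v\|_p-3).\tag{8}$$
In particular, the minimizer of $G_P$ has $\|v\|_1\le4$, and the last quantity in (8) is at least $1$ when $\|v\|_1\ge16$.

**Lemma A.3.** *Suppose $\theta\ge|v|$, $\theta_o\ge1/2$, and $\theta_b\ge\frac18\sum_a|v_a|\omega(a,b)$ for all $b$. Let $\gamma_0^2=\kappa^2/(2^{15}s)$. If $\|\nabla G_P(v)\|_\theta\le\gamma_0$, then $\sum_{a\text{ accurate}}|v_a|\ge1/2$.*

*Proof.* Put $t=\|v\|_p$. We have $\partial_aG_P=\xi_a-\bar c_a$, where $\xi$ is the gradient of $\frac12\|\cdot\|_p^2$ at $v$ and $|\xi_a|\le t$. At the root, $|\partial_oG_P|\le1/2$ and $\bar c_o=3/2$. Hence $t\ge1$.

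Call $a$ *heavy* if $|v_a|\ge t/(4|A|)$. The heavy nodes carry $|v|$-mass at least $3/4$, and they satisfy
$$|\xi_a|=t(|v_a|/t)^{p-1}\ge t(1-\kappa/8).$$
Let $Y=\{a:|\partial_aG_P|>\kappa/4\}$, so that $\theta(Y)\le16\gamma_0^2/\kappa^2$. If $a$ is heavy and $a,b\notin Y$, then
$$\bar c_a+\kappa/4\ge t(1-\kappa/8)\ge(\bar c_b-\kappa/4)(1-\kappa/8)\ge\bar c_b-\kappa/2,$$
and so $\bar c_b<\bar c_a+\kappa$.

By (7), every heavy inaccurate node $a\notin Y$ therefore has $\omega(a,Y)\ge1/(16s)$. The heavy inaccurate nodes thus carry $|v|$-mass at most $(1+128s)\theta(Y)<1/4$. ∎

#### Step 4: The chain

Let
$$J=\Big\lceil\log_2\frac{10|A|}{\epsilon(p-1)}\Big\rceil=O(s\log^2|Z|).$$
The parameter $w$ has $J+1$ blocks. Block $j\le J$ is indexed by $\mathcal H$ and has weight $r_j=2^{-j}$. Block $J+1$ is indexed by $A$ and has weight $r_{J+1}=2^{-J}$. The weights sum to one.

Apply Lemma A.1 with the matrix $N$ given by
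$$(N\theta)^{(j)}=\tfrac14\theta^{(j+1)}\ \ (j<J),\qquad(N\theta)^{(J)}=\tfrac18\sum_a\theta_a^{(J+1)}\pi_{P_a},\qquad(N\theta)^{(J+1)}=\tfrac18\sum_a\theta_a^{(J+1)}\omega(a,\cdot).$$
For $j\le J$, let $\sigma^{(j)}/r_j^2$ be the uniform probability vector. For $j=J+1$, let it be the average of the uniform probability vector and the point mass at $o$. Put $u^{(j)}=\nu^{(j)}(w)/r_j^2$ and $\bar\theta^{(j)}=\theta^{(j)}(w)/r_j^2$, and define
$$\ell_0(w;z)=\sum_{j\le J}r_jF(u^{(j)};z)+r_{J+1}G(u^{(J+1)};z).$$

By Lemma A.2(1) and (8), this loss is nonnegative and satisfies (S1). Since $\nu$ is a bijection, the blocks $u^{(j)}$ can be chosen freely. Taking $u^{(j)}=\mathbf 1_h$ for $j\le J$ and $u^{(J+1)}=0$ gives (S2).

Fix $P$, and let $f_0$ be the risk of $\ell_0$. It has a unique minimizer, and $f_0-f_0^*=\sum_jr_j\Delta_j$, where $\Delta_j$ is the suboptimality of $u^{(j)}$ for $F_P$ or $G_P$. Let $\gamma_j$ be the $\bar\theta^{(j)}$-norm of the corresponding gradient. By Lemma A.1,
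$$\sum_j\gamma_j^2\le\|\nabla f_0(w)\|^2\le9\sum_j\gamma_j^2.\tag{9}$$
We bound each $\Delta_j$ in terms of the $\gamma_i$.

*Blocks $j<J$.* Here $|u^{(j)}|,|u^{(j+1)}|\le16\bar\theta^{(j)}$. Lemma A.2(3) gives
$$\sqrt{\Delta_j}\le\sqrt{\Delta_{j+1}}+16\sqrt\eta\,\gamma_j.$$

*Block $J$.* If $\gamma_{J+1}\le\gamma_0$, then Lemmas A.3 and A.2(2) give $\bar\theta^{(J)}\ge u_P/240$, and we apply Lemma A.2(3) with $u'=u_P$. Otherwise we apply it with $u'=0$, for which $\Delta(0)\le2$. In both cases
$$\sqrt{\Delta_J}\le C\sqrt\eta\,\gamma_J+\sqrt2\,\gamma_{J+1}/\gamma_0.$$

*Block $J+1$.* Strong convexity and $\bar\theta^{(J+1)}\ge1/(2|A|)$ give
$$r_{J+1}\Delta_{J+1}\le\frac{2^{-J}|A|}{p-1}\gamma_{J+1}^2\le\gamma_{J+1}^2.$$

Summing along the chain, and using Cauchy-Schwarz and (9), we obtain for all $w$
$$f_0(w)-f_0^*\le C(\eta J+\gamma_0^{-2})\|\nabla f_0(w)\|^2\le Cs^4\log^2|Z|\,\|\nabla f_0(w)\|^2.\tag{10}$$

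#### Step 5: The Lipschitz constant

Let $t_j=\|w^{(j)}\|/r_j$, and note that $t_j^2\le\|u^{(j)}\|_1$. If all $t_j\le6$, then
$$\|\bar\theta^{(j)}\|_1\le37+\tfrac18\max_i\|\bar\theta^{(i)}\|_1,$$
so all these norms are at most $43$. On this region, Lemma A.2, (8) and (9) give $\ell_0\le C$ and $\|\nabla\ell_0\|\le L_0:=C\sqrt J$. It remains to control the gradient elsewhere.

Let $\Pi$ rescale each block with $t_j>5$ to have norm $(6-e^{5-t_j})r_j$, leaving the other blocks fixed. This map is $C^1$ and $1$-Lipschitz. Let $\chi$ be convex and $C^1$, equal to zero on $[0,4]$, with slope $L_0+1$ on $[5,\infty)$. The final loss is
$$\ell(w;z)=\ell_0(\Pi w;z)+\sum_jr_j\chi(t_j)+(\|w\|-5)_+^2.$$
The first two terms together are $CJ$-Lipschitz on the whole space. The third vanishes when all $t_j\le5$.

The points $w_h$ and the minimizer of $f_0$ have all $t_j\le4$, and there $\ell=\ell_0$. So $\ell$ is an $\epsilon$-surrogate, and its risk $f$ has minimum $f_0^*$. We check the PL inequality in three cases.

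**Case 1: all $t_j\le4$.** Here $f$ and $f_0$ have the same value and gradient, and (10) applies.

**Case 2: some $t_j\ge5$.** The derivative of $f$ in the unit radial direction of block $j$ is at least $(L_0+1)-L_0=1$.

**Case 3: $4<\max_jt_j<5$.** Let $j$ be the smallest index with $t_j>4$. Let $\xi$ agree with $w$ on block $j$ and vanish elsewhere, and put $\dot w=U^{-1}\xi$. Then $\|\dot w\|\le5r_j$.

Along $\dot w$ we have $\dot u^{(j)}=u^{(j)}$, and the other blocks $u^{(i)}$ have zero derivative. Since $\|u^{(j)}\|_1>16$, Lemma A.2(4) or (8) shows that $f_0$ increases at rate at least $r_j$.

The span of the first $j$ blocks is invariant under $N$, so $\dot w$ vanishes on later blocks. The gradient of the penalty vanishes on earlier blocks. On block $j$ it is a nonnegative multiple of $\xi$, and $\langle\xi,\dot w\rangle=\langle U\dot w,\dot w\rangle\ge0$. Thus the penalty has nonnegative derivative along $\dot w$, and $\|\nabla f(w)\|\ge1/5$.

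In Cases 2 and 3 we therefore have
$$\|\nabla f(w)\|\ge\max\{1/5,\ 2\|w\|-CJ\},\qquad f(w)\le C+CJ\|w\|+\|w\|^2.$$
These give $f(w)-f^*\le CJ^2\|\nabla f(w)\|^2$.

So every $f_P$ is PL with $1/\mu\le Cs^4\log^4|Z|$. Its minimizers fall under Case 1, so there is exactly one, and it lies in the ball of radius $5$. On that ball $L\le CJ$. Hence $L^2/\mu\le Cs^6\log^8|Z|$. ∎

### A.7 Proof of Theorem 3.6

*Upper bound.* Choose a convex, $C^1$, $\frac12$-Lipschitz function $\varphi$ with $0\le\varphi(t)-\frac12(1-t)_+\le\epsilon/4$. For features attaining $B_\epsilon$, set
$$\ell(w;x,y)=\varphi(y\langle w,\phi(x)\rangle)+\frac\mu2\|w\|^2,\qquad\mu=\frac\epsilon{2B_\epsilon^2}.$$
Then (S1) holds, and (S2) holds with $w_h=v_h$. All minimizers lie in the ball of radius $1/(2\mu)$, where the loss is $1$-Lipschitz.

*Lower bound.* For each $x$, let $w_x$ minimize the risk of $S_x=\{(x,1),(x,-1)\}$. Let $a_{x,y}$ be the affine tangent function of $\ell(\cdot;x,y)$ at $w_x$. The two slopes are opposite, so $a_{x,1}+a_{x,-1}$ is a constant, which is at least $1$ by (S1).

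Convexity and (S2) give $a_{x,y}(w_h)\le e_h(x,y)+\epsilon$ for both labels. Combining these facts,
$$|2a_{x,-1}(w_h)-1-h(x)|\le2\epsilon.$$

For any fixed $x_0$ we have $f_{S_{x_0}}(w_h)\le\frac12+\epsilon\le f_{S_{x_0}}^*+\epsilon$. So every $w_h$ lies within $\sqrt{2\epsilon/\mu}$ of $w_{x_0}$.

Fix $h_0\in\mathcal H$. Let $g_x$ be the slope of $a_{x,-1}$, so that $\|g_x\|\le L$, and let $b_x=2a_{x,-1}(w_{h_0})-1\in[-2,2]$. Define
$$\phi(x)=\tfrac1{\sqrt2}\big(b_x/2,\ g_x/L\big),\qquad v_h=\sqrt2\,\big(2,\ 2L(w_h-w_{h_0})\big).$$
Then $\|\phi(x)\|\le1$ and $\langle v_h,\phi(x)\rangle=2a_{x,-1}(w_h)-1$. Hence
$$B_{2\epsilon}(\mathcal H)^2\le\max_h\|v_h\|^2\le8+64\epsilon L^2/\mu.\qquad∎$$
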